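# Parallelotopes of KKT Points and Lower Semicontinuity on the Effective Domain in Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an indefinite quadratic program on a polyhedron with a vertex, with the linear term as parameter. We prove that the Karush–Kuhn–Tucker point set is lower semicontinuous on its whole effective domain, relative to that domain, if and only if it is the vertex set of a continuously moving, possibly degenerate, parallelotope. The edge directions are conjugate with respect to the Hessian. Their number is the number of negative eigenvalues of the Hessian on the affine hull of the polyhedron, and we give an explicit test when this number is one. If the property holds with the right-hand side as a further parameter, the program splits into independent programs with at most one negative eigenvalue each. For a fixed right-hand side it need not split.

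*Mathematics Subject Classification:* 90C20, 90C26, 90C31.

*Keywords:* Indefinite quadratic program, KKT point set, lower semicontinuity, effective domain, Euler characteristic.

## 1. Introduction

A nonconvex quadratic program may have many Karush–Kuhn–Tucker (KKT) points, and some of them may disappear under a small change of the data. Lee, Tam and Yen [6] gave necessary conditions and sufficient conditions for this not to happen at a given value of the linear data. They remark that their definition of lower semicontinuity differs from that of Aubin and Frankowska [1], in which parameters with an empty image are disregarded. This paper asks what the KKT point set can look like if it is lower semicontinuous everywhere in the latter sense.

The program under study is

$$\text{Minimize } \tfrac12x^TDx+c^Tx\quad\text{subject to } x\in\Delta(A,b)=\{x\in R^n: Ax\ge b\},\tag{1}$$

with $D$ symmetric and $A\in R^{m\times n}$. Its KKT point set $S(c,b)$ consists of the feasible $x$ such that $(Dx+c)^T(x'-x)\ge0$ for all feasible $x'$. When $b$ is fixed we write $C=\Delta(A,b)$, $S(c)=S(c,b)$ and $\Omega=\{c:S(c)\ne\emptyset\}$. We say that $S$ is *l.s.c. on its domain* if

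$$\operatorname{dist}(x,S(c'))\to0\quad\text{as } c'\to c,\ c'\in\Omega,\tag{2}$$

for all $c\in\Omega$ and $x\in S(c)$. The definition for the parameter $(c,b)$ is analogous.

For example, the function $-\frac12x^2+cx$ on $x\ge0$ has $S(c)=\{0,c\}$ on $\Omega=[0,\infty)$. In a product of such programs the KKT points are the vertices of a box. We show that, when the KKT set contains no line, property (2) always forces the KKT points to be the vertices of a parallelotope, even if the program is not a product.

Without the restriction $c'\in\Omega$, lower semicontinuity around a solution of an affine variational inequality implies local uniqueness, by a theorem of Dontchev and Rockafellar [4]. With the restriction, the closest results concern the linear complementarity problem, where $C$ is an orthant. There, Lipschitz continuity on the domain was characterized for nondegenerate negative matrices by Gowda [5], and for convex domains in [8, 9]. Stone [11, 12] showed that it implies a constant number of solutions in the interior of the domain. For general polyhedra, Yao and Yang [13] gave a critical face condition that is sufficient, under a constraint qualification, for the Lipschitz-like property relative to a convex polyhedral subset of the domain. Here $C$ is a general polyhedron, $\Omega$ need not be convex, and we determine the mutual position of the solutions. We know of no earlier result of this kind. It depends on the symmetry of $D$ (Example 3.3).

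Section 2 contains the theorems and their proofs, and Section 3 contains examples.

Throughout, $\langle u,v\rangle=u^TDv$. Orthogonality, projections and polars refer to this form unless stated otherwise. A vector $u$ is *negative* if $\langle u,u\rangle<0$. The *index* of a subspace is the largest dimension of a negative definite subspace of it. Faces are nonempty, and $H\le G$ means that $H$ is a face of $G$. We write $\operatorname{ri}G$ for the relative interior of $G$, $L_G$ for the subspace parallel to its affine hull, and $\operatorname{ind}G$ for the index of $L_G$. "Generic" means outside a finite union of hyperplanes.

## 2. Main Results

Until Theorem 2.9, the vector $b$ is fixed and $C\neq\emptyset$.

**Theorem 2.1** (Parallelotope theorem). *Suppose that some nonempty set $S(c)$ contains no line, as is the case if $\operatorname{rank}A=n$. Put $k=\operatorname{ind}C-\operatorname{ind}(\ker A)$. Then $S$ is l.s.c. on its domain if and only if there are continuous maps $x_0,w_1,\dots,w_k:\Omega\to R^n$ such that*

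$$S(c)=\Big\{x_0(c)+\sum_{i\in J}w_i(c):J\subset\{1,\dots,k\}\Big\}\qquad(c\in\Omega).\tag{3}$$

*In that case the maps can be chosen piecewise affine, with the following properties.*

(a) *$w_i^TDw_j=0$ for $i\ne j$, and $w_i^TDw_i<0$ wherever $w_i\ne0$.*

(b) *All $w_i(c)$ are nonzero if and only if $c\in\operatorname{int}\Omega$. For such $c$ there are exactly $2^k$ KKT points.*

(c) *If $\operatorname{rank}A=n$ and $c\in\operatorname{int}\Omega$, then $x_0(c)$ is the only local solution of (1).*

Clearly (3) implies (2). The converse needs five lemmas. By restricting the program to the affine hull of $C$, we may assume that $C$ has interior points.

**Lemma 2.2.** *If $S$ is l.s.c. on its domain and some nonempty $S(c)$ contains no line, then the form is nonsingular on $L_G$ for every face $G$.*

*Proof.* Put $R_G=L_G\cap L_G^\perp$, and let $Q_G$ be the cone generated by the rows of $A$ that are active on all of $G$. The image $\Omega_G$ of the $n$-dimensional polyhedron $G\times Q_G$ under $(x,g)\mapsto g-Dx$ lies in $\Omega$ and has dimension $n-\dim R_G$. If $x\in\operatorname{ri}G$ and $Dx+c\in\operatorname{ri}Q_G$, then every pair $(c',x')$ near $(c,x)$ with $x'\in S(c')$ has $x'\in G$ and $Dx'+c'\in Q_G$. So, by (2), $\Omega$ coincides with $\Omega_G$ near each point of $\operatorname{ri}\Omega_G$.

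Let $H$ be a facet of $G$. The image of $H\times Q_G$ lies in $\Omega_H\cap\Omega_G$ and has codimension at most one in each of these sets. If their dimensions differed, this image would contain a relative interior point of the one of smaller dimension, contrary to the previous paragraph. Hence $\dim R_H=\dim R_G$.

If $R_G\subset L_H$, then $R_G\subset R_H$. Otherwise $L_G=L_H+R_G$, and $R_H\subset R_G$. In both cases $R_H=R_G$. Thus all $R_G$ equal one subspace $R$. Taking for $G$ a minimal face and then $C$, we get $R\subset\ker A\cap\ker D$. So $S(c)+R=S(c)$ for all $c$, and $R=\{0\}$. ∎

In particular $R^n=\ker A\oplus(\ker A)^\perp$, and the first component of a KKT point is a linear function of $c$. We discard this component, so that $C$ has a vertex and $k=\operatorname{ind}C$. We also replace $c$ by the parameter $p=-D^{-1}c$. For any polyhedron $Z$ put

$$S_Z(p)=\{z\in Z:\langle p-z,z'-z\rangle\le0\ \text{ for all } z'\in Z\}.$$

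Call a polyhedron $C$ with a vertex *admissible* if the form is nonsingular on every $L_G$, $G\le C$, and $S_C$ is l.s.c. on its domain. When studying such a polyhedron we identify its affine hull with a vector space.

Let $P_G$ be the projection onto the affine hull of $G$. For $H\le G$ put $V_{HG}=L_G\cap L_H^\perp$. The tangent cone of $G$ at a point of $\operatorname{ri}H$ has the form $L_H+G/H$, where $G/H$ is a pointed cone spanning $V_{HG}$. The faces of $G/H$ are the cones $M/H$ with $H\le M\le G$, and $\operatorname{ind}(M/H)=\operatorname{ind}M-\operatorname{ind}H$. The polar $K^\circ$ of a cone $K$ consists of the $y\in\operatorname{span}K$ with $\langle y,\cdot\rangle\le0$ on $K$. Thus $N(G)=(C/G)^\circ$ is the normal cone of $C$ along $G$, and it spans $L_G^\perp$.

We use the following version of Robinson's normal map [10]:

$$X=\bigcup_{G\le C}G\times N(G),\qquad \Phi(x,y)=x+y,\qquad Y=\Phi(X).$$

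Then $x\in S_C(p)$ if and only if $(x,p-x)\in X$. The map $\Phi$ sends $G\times N(G)$ bijectively onto the full-dimensional polyhedron $Y_G=G+N(G)$, so it is proper and has finite fibers. The sets $X_{HG}=\operatorname{ri}H\times\operatorname{ri}N(G)$, $H\le G$, partition $X$. For another polyhedron $Z$ we write $X(Z)$ and $Y(Z)$.

The reduction lemma (see [4]) states that, near a point $z=(x,y)$, the graph of the normal cone mapping of a polyhedron is a translate of the corresponding graph for the critical cone. The latter is the tangent cone at $x$ to the face exposed by $y$. Hence, near $z\in X_{HG}$,

$$X\ \text{ coincides with }\ z+(L_H\times L_G^\perp)+X(G/H).\tag{4}$$

Put $p=\Phi(z)$ and $\Gamma_z=L_H+L_G^\perp+Y(G/H)$. By (4), $\Phi$ maps small neighborhoods of $z$ onto neighborhoods of $p$ in $p+\Gamma_z$. By properness, $Y$ is near $p$ the union of the sets $p+\Gamma_z$ over the fiber of $p$. Therefore *$S_C$ is l.s.c. on its domain if and only if $\Gamma_z$ depends only on $\Phi(z)$*, and in that case $Y=p+\Gamma_z$ near $p$.

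**Lemma 2.3.** *If $C$ is admissible, then so are the cones $G/H$, their polars, and the faces of $C$.*

*Proof.* Take two points of $X(G/H)$ in one fiber and scale them toward zero. By (4) they give two points of $X$ in one fiber, and their cones $\Gamma$ are enlarged by the direct summand $L_H+L_G^\perp$. So their cones were equal. For a cone $K$, the set $X(K^\circ)$ is obtained from $X(K)$ by interchanging $x$ and $y$, which settles the polars.

Let $(x,y)\in X(G)$ lie in the stratum indexed by $H\le M$. The normal cone of $G$ along $M$ is the projection of $N(M)$ to $L_G$. Hence, for $\eta\in\operatorname{ri}N(G)$ and all large $t$, we have $(x,y+t\eta)\in X_{HM}$. In this way two points of a fiber of $X(G)$ give two points of a fiber of $X$, and their cones $\Gamma$ are enlarged by the direct summand $L_G^\perp$. ∎

Let $H$ be a facet of $G$, so that $G/H=R_+u$. If $\langle u,u\rangle>0$, then $(G/H)^\circ=-R_+u$, and $Y_H$, $Y_G$ lie on opposite sides of their common facet $H+N(G)$. If $u$ is negative, then $(G/H)^\circ=R_+u$ and they lie on the same side. In the second case we call $(H,G)$ a *fold* and $u$ a *fold vector*. Folds correspond to the reflecting facets of [11].

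The *depth* of $z\in X_{HG}$ is $\operatorname{ind}G-\operatorname{ind}H$. Join two faces if they are comparable and have the same index, and call the connected classes *sheets*. For a sheet $\Sigma$, let $X_\Sigma$ be the union of the $X_{HG}$ with $H,G\in\Sigma$. The sets $X_\Sigma$ are the connected components of the open set of points of depth zero.

**Lemma 2.4.** *Let $C$ be admissible and $U=\operatorname{int}Y$.*

(a) *All points of $\Phi^{-1}(p)$ have the same depth, and it is zero if and only if $p\in U$.*

(b) *$U$ is connected, and $\Phi$ maps every $X_\Sigma$ homeomorphically onto $U$.*

(c) *For each sheet $\Sigma$, the sets $Y_M$, $M\in\Sigma$, cover $Y$, and there is a continuous map $x_\Sigma$ on $Y$ that equals $P_M$ on each of them.*

*Proof.* (a) Let $z\in X_{HG}$ have depth $\delta$. Let $E$ be the largest subspace with $\Gamma_z+E=\Gamma_z$. It depends only on $p=\Phi(z)$, and $E^\perp\subset V_{HG}$.

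A maximal chain of faces from $H$ to $G$ contains $\delta$ folds, whose fold vectors are mutually orthogonal. For each such fold, with vector $u$, its stratum has points arbitrarily close to $z$. Near their images, $Y$ is a half-space with boundary parallel to $u^\perp$. So $u\in E^\perp$. It follows that $\operatorname{ind}E^\perp=\delta$.

If $p\in U$, then $E^\perp=\{0\}$ and $\delta=0$. If $\delta=0$, then $V_{HG}$ is Euclidean. By Moreau's decomposition and (4), $\Phi$ is then a local homeomorphism at $z$ onto an open set.

(b) By (a), $\Phi:\Phi^{-1}(U)\to U$ is a proper local homeomorphism, so every $X_\Sigma$ is a covering space of a component of $U$. Sheets joined by a fold have overlapping images, and every face is joined to $C$ by a chain of facets. Hence $U$ is connected.

The faces of index $k=\operatorname{ind}C$ form one sheet, the *top sheet*. We have

$$p\in C,\quad (x,y)\in X_{HG}\cap\Phi^{-1}(p),\quad \operatorname{ind}G=k\quad\Longrightarrow\quad y=0,\tag{5}$$

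because $\langle y,y\rangle=\langle y,p-x\rangle\le0$ and $L_G^\perp$ is positive definite. Taking $p\in\operatorname{int}C$, we see that the top sheet covers $U$ exactly once. Its set $X_\Sigma$ is contractible: first shrink $y$ to $0$, then move $x$ linearly to a fixed interior point of $C$. Thus $U$ is simply connected, and all the coverings are homeomorphisms.

(c) The first assertion follows from (b), since $Y=\overline U$. Let $p\in Y$. By (b) applied to the cone $G/H$ that describes $Y$ near $p$, the set $U$ meets every small ball about $p$ in a connected set. The inverse of $\Phi|X_\Sigma$ maps this set into a union of small disjoint neighborhoods of the points of $\Phi^{-1}(p)$, hence into one of them. So the inverse extends continuously to $Y$. Its first component is $x_\Sigma$. ∎

Consequently $S_C(p)=\{x_\Sigma(p):\Sigma\text{ a sheet}\}$ on $Y$. We now label the sheets, identifying the faces of $G/H$ with the faces of $C$ between $H$ and $G$.

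**Lemma 2.5.** (a) *An admissible cone $K$ of index $k\geq1$, with no extreme ray of index $0$ and no facet of index $k$, is generated by $k$ mutually orthogonal negative vectors.*

(b) *If $C$ is admissible, different sheets of $G/H$ lie in different sheets of $C$.*

(c) *The sheets of an admissible polyhedron of index $k$ can be labeled bijectively as $\Sigma_I$, $I\subset\{1,\dots,k\}$, so that every $M\in\Sigma_I$ has index $|I|$, and $\Sigma_J$ contains a face $G\ge M$ if and only if $I\subset J$.*

*Proof.* (a) Each of the faces $\{0\}$ and $K$ is a sheet by itself, so $K^\circ=Y=K$ by Lemma 2.4(c). Thus $\langle x,x'\rangle\le0$ on $K\times K$. As the extreme rays are negative, all nonzero vectors of $K$ are negative.

Choose a Euclidean product with $\langle u,v\rangle=-u\cdot\iota v$, where $\iota$ is a symmetric involution. The Euclidean dual cone of $K$ is then $\iota K$. Let $\iota v=-v$, and take the Moreau decomposition $v=x-y$, with $x\in K$, $y\in\iota K$ and $x\cdot y=0$. Then $v=\iota y-\iota x$ is also a Moreau decomposition. By uniqueness $y=\iota x$, so $\langle x,x\rangle=0$, whence $x=0$ and $v=0$. Hence the form is negative definite.

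Now every face is a sheet by itself. So $K=r+N(r)$ for each extreme ray $r$, and the other extreme rays are orthogonal to $r$.

(b) By (4) and Lemma 2.4(b), different sheets of $G/H$ supply different preimages of one point of $U$. But $\Phi$ is injective on each $X_\Sigma$.

(c) If a fiber is a single point of $X_{HG}$, then every sheet contains a face between $H$ and $G$, by Lemma 2.4(c). This gives two facts.

(α) *If $\operatorname{ind}H=0$, every sheet contains a face $\ge H$.* Indeed, for $p\in\operatorname{ri}H$ the point $(p,0)$ has depth $k$. So has every point of its fiber, and by (5) the fiber is a single point.

(β) *If $C$ is a cone and $\operatorname{ind}G=k$, every sheet contains a face $\le G$.* Indeed, for $p\in\operatorname{ri}N(G)$ the point $(0,p)$ has depth $k$. For any $(x,y)$ in its fiber, $x$ therefore lies in a face of index $0$. Since $\langle x,x\rangle=\langle x,p\rangle\le0$, we get $x=0$.

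Choose a minimal interval $H_*\le G_*$ with $\operatorname{ind}H_*=0$ and $\operatorname{ind}G_*=k$. By (a), it is a Boolean lattice of faces $M_I$ of index $|I|$. By (α), by (β) for $C/H_*$, and by (b), each sheet contains exactly one $M_I$. Call that sheet $\Sigma_I$.

If $M\le M'$ have equal index, then (α) for $C/M$ shows that the faces above $M$ and the faces above $M'$ meet the same sheets. So it suffices to check the last assertion for $M=M_I$. By (β) for $C/M_I$, it suffices to consider the faces between $M_I$ and $G_*$. These are the $M_J$ with $J\supset I$. ∎

Let $Z$ be a polyhedron on whose faces the form is nonsingular. For $z\in Z$, let $\operatorname{ind}_Zz$ be the index of the smallest face containing $z$. Put

$$\nu_Z(p)=\sum_{z\in S_Z(p)}(-1)^{\operatorname{ind}_Zz},\qquad \pi_Z(p)=\sum_{z\in S_Z(p)}(-1)^{\operatorname{ind}_Zz}\,z .$$

The next lemma is the central step. Every sheet decomposes the same set $U$ into polyhedra. We treat these polyhedra as new feasible sets and compare the decompositions, detecting critical points by a local Euler characteristic in the manner of Banchoff [2].

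**Lemma 2.6.** *Let $C$ be admissible of index $k$, and let $p$ be generic. Then $\nu_C(p)=1$ if $k=0$, $\nu_C(p)=0$ if $k\ge1$, and $\pi_C(p)=0$ if $k\ge2$.*

*Proof.* For $k=0$ the program is strictly convex. For $k\ge1$, the number $\nu_C(p)$ is $0$ off $Y$ and equals $\sum_I(-1)^{|I|}=0$ on $U$. In particular, $\pi_C$ does not depend on the choice of origin.

Let $k\ge2$ and put $Z_{HG}=H+N(G)$. By Lemma 2.4(b), for every sheet $\Sigma$ the sets $\operatorname{ri}Z_{HG}$, with $H\le G$ in $\Sigma$, partition $U$.

Let $\chi$ be the finitely additive Euler characteristic, which equals $(-1)^d$ on the relative interior of a $d$-dimensional polytope (see [3]). Fix a point $z$, and let $B$ be the set of points $z'$ of a small open cube about $z$ that satisfy $\ell(z'):=\langle p-z,z'-z\rangle\le0$. For each $Z=Z_{HG}$,

$$\chi(B\cap\operatorname{ri}Z)=\begin{cases}(-1)^{\dim Z}&\text{if } z\in S_Z(p),\\ 0&\text{otherwise.}\end{cases}$$

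This is clear if $z\in S_Z(p)$ or $z\notin Z$. In the remaining case $\ell$ takes a positive value on $Z$. Then $B\cap\operatorname{ri}Z$ is either empty or the union of two relatively open polytopes, given by $\ell<0$ and $\ell=0$, whose dimensions differ by one. Summing over the partition, we see that

$$\sum_{H\le G\text{ in }\Sigma}(-1)^{\dim G-\dim H}\,\mathbf 1[z\in S_{Z_{HG}}(p)]=(-1)^{\dim C}\chi(B\cap U)\tag{6}$$

does not depend on $\Sigma$.

The faces of the $Z_{HG}$ are parallel to the subspaces $L_{H'}\oplus L_{G'}^\perp$, $H'\le G'$, on which the form is nonsingular. For generic $p$, the projections of $p$ onto different affine hulls of such faces are different. A KKT point is the projection of $p$ onto the affine hull of its smallest face. So $\operatorname{ind}_Zz$ is the same for all $Z=Z_{HG}$ with $z\in S_Z(p)$. Multiplying (6) by $(-1)^{\operatorname{ind}_Zz}z$ and summing over these $z$, we find that

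$$\Theta=\sum_{H\le G\text{ in }\Sigma}(-1)^{\dim G-\dim H}\,\pi_{Z_{HG}}(p)$$

does not depend on $\Sigma$.

The sum $H+N(G)$ is orthogonal and direct. Thus, for a fixed $h\in H$, we have $S_{Z_{HG}}(p)=S_H(p)+S_{N(G)}(p-h)$, and indices add. Therefore

$$\pi_{Z_{HG}}(p)=\pi_H(p)\,\nu_{N(G)}(p-h)+\nu_H(p)\,\pi_{N(G)}(p-h).$$

By Lemma 2.3, $H$ and $N(G)$ are admissible, and $N(G)$ has index $k-\operatorname{ind}G$. For a sheet of index $1$, both factors $\nu$ vanish, so $\Theta=0$. For the top sheet, $\nu_H=0$ and $\nu_{N(G)}=1$, so

$$\Theta=\sum_{\operatorname{ind}H=k}\pi_H(p)\sum_{G\ge H}(-1)^{\dim G-\dim H}=\pi_C(p),$$

by Euler's relation for the cones $C/H$. ∎

*Proof of Theorem 2.1.* Write $x_J=x_{\Sigma_J}$ and fix a generic $p\in U$. For $H\le G$, the vector $p_{HG}=P_Gp-P_Hp$ is generic in $V_{HG}$. We use square matrices indexed by the faces of $C$, which are indefinite analogues of those behind McMullen's angle-sum relations [7]. For $H\le G$ put

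$$T_{HG}=\mathbf 1[p_{HG}\in G/H],\qquad T^\circ_{HG}=\mathbf 1[p_{HG}\in(G/H)^\circ],$$

and let all other entries be zero. Both matrices are triangular with unit diagonal. For $H\le M\le G$ we have $p_{HG}=p_{HM}+p_{MG}$. So $T_{HM}T^\circ_{MG}=1$ exactly when $S_{G/H}(p_{HG})$ has a point in $\operatorname{ri}(M/H)$.

Let $\Xi$ be the diagonal matrix with entries $(-1)^{\operatorname{ind}M}$. The invertible matrix $W=T\,\Xi\,T^\circ$ has entries $(-1)^{\operatorname{ind}H}\nu_{G/H}(p_{HG})$ for $H\le G$. By Lemma 2.6, $W$ is block diagonal with respect to the index. Hence so is $W^{-1}$.

Let $\xi$ be the row with vector entries $\xi_M=\mathbf 1[P_Mp\in M]\,P_Mp$. Then $(\xi\,\Xi\,T^\circ)_G=\pi_G(p)$, which vanishes when $\operatorname{ind}G\ge2$, by Lemmas 2.3 and 2.6. Therefore the row

$$\omega=\xi T^{-1}=(\xi\,\Xi\,T^\circ)\,W^{-1}$$

satisfies $\omega_M=0$ whenever $\operatorname{ind}M\ge2$.

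Let $E_J$ be the diagonal indicator matrix of $\Sigma_J$. Then

$$x_J(p)=(\xi E_JT^\circ)_C=\sum_M\omega_M\,(TE_JT^\circ)_{MC}.$$

The entry $(TE_JT^\circ)_{MC}$ counts the points of $S_{C/M}(p_{MC})$ whose smallest face belongs to $\Sigma_J$. Put $e_M=\mathbf 1[p_{MC}\in Y(C/M)]$. By Lemma 2.4(b) for $C/M$ and Lemma 2.5(b), (c), this entry is $e_M\mathbf 1[I\subset J]$ for $M\in\Sigma_I$. Thus

$$x_J(p)=\sum_{M\in\Sigma_\emptyset}e_M\omega_M+\sum_{i\in J}\ \sum_{M\in\Sigma_{\{i\}}}e_M\omega_M .$$

With $x_0=x_\emptyset$ and $w_i=x_{\{i\}}-x_\emptyset$, this says that $x_J=x_0+\sum_{i\in J}w_i$. By continuity the identity holds on all of $Y$, which proves (3).

The function $\varphi_J(p)=\frac12\langle p-x_J,p-x_J\rangle$ is continuous. On each $Y_M$, $M\in\Sigma_J$, it is quadratic with differential $\langle p-x_J,\cdot\rangle$. For $i\ne j$, the function

$$\langle w_i,w_j\rangle=\varphi_{\{i,j\}}-\varphi_{\{i\}}-\varphi_{\{j\}}+\varphi_\emptyset$$

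therefore has zero differential on each piece. As $U$ is connected, it is constant. When $p$ is a vertex of $C$, the fiber is a single point by the proof of (α), so the constant is zero.

For distinct $x,x'\in S_C(p)$ and $d=x'-x$, we have $\langle p-x,d\rangle\le0\le\langle p-x',d\rangle$. Hence

$$\langle d,d\rangle\le0.\tag{7}$$

If equality held, both $p-x$ and $p-x'$ would be normal to $C$ along the segment $[x,x']$, and the segment would lie in the finite set $S_C(p)$. This proves (a).

On $U$ the points $x_J$ are distinct. Over a point of $Y\setminus U$ the depth is positive, so two of the $x_J$ coincide, and by (a) some $w_i$ vanishes. This proves (b).

For $p\in U$, the pair $(x_J,p-x_J)$ lies in some $X_{HG}$ with $\operatorname{ind}H=\operatorname{ind}G=|J|$. If $J=\emptyset$, the form is positive definite on $L_G$, which contains the critical cone, so $x_J$ is a local solution. If $J\ne\emptyset$, then $L_H$ contains a negative vector, so it is not. This proves (c). ∎

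For symmetric matrices and isolated solutions, the next result extends the local uniqueness theorem of [4] to the boundary of the domain. Its continuity hypothesis holds under the Lipschitz-like property relative to $\Omega$ considered in [13].

**Corollary 2.7** (Local form). *Let $\bar x$ be an isolated point of $S(\bar c)$, and let (2) hold at all pairs $(c,x)$ of the graph of $S$ near $(\bar c,\bar x)$. Then $\bar x$ has a neighborhood $O$ such that, for $c\in\Omega$ near $\bar c$, the set $S(c)\cap O$ has the form (3) for some $k$, with continuous maps satisfying (a). Moreover, $k=0$ if and only if $\bar c\in\operatorname{int}\Omega$.*

*Proof.* Let $S'$ be the KKT mapping of the program with Hessian $D$ on the critical cone. By the reduction lemma, the graph of $S$ near $(\bar c,\bar x)$ is a translate of the graph of $S'$, which is a closed cone. Since $S'(0)=\{0\}$, a bound $\|x\|\le\kappa\|c\|$ holds on that cone. So $S(\bar c+c)\cap O=\bar x+S'(c)$ for small $c$. By (2), the domain of $S'$ agrees with $\Omega-\bar c$ near $0$, and $S'$ is l.s.c. on its domain there. By homogeneity it is so everywhere, and Theorem 2.1 applies to $S'$. ∎

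For one negative eigenvalue the property can be read off from the faces. Recall that, for a facet $H$ of $G$ with $\operatorname{ind}G>\operatorname{ind}H$, a fold vector is a vector of $L_G\cap L_H^\perp$ that points from $H$ into $G$.

**Theorem 2.8** (One negative eigenvalue). *Let $\operatorname{rank}A=n$ and $\operatorname{ind}C=1$. Then $S$ is l.s.c. on its domain if and only if the form is nonsingular on every $L_G$ and $u^TDu'<0$ for any two fold vectors $u,u'$.*

*Proof.* Nonsingularity is necessary by Lemma 2.2, so we assume it. The negative vectors of $L_C$ form two opposite open convex cones. The condition says that all fold vectors lie in one of them, say $\Lambda$.

If $S$ is l.s.c. on its domain, then $w_1$ is negative on the connected set $U$, so it stays in one of the two cones. Near the image of a fold, $w_1$ is a positive multiple of the fold vector. This proves necessity.

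Conversely, assume the condition. Every face of index $1$ has a recession direction in $\Lambda$. Indeed, a minimal such face is defined in its affine hull by inequalities $\langle u,x-h\rangle\le0$ with fold vectors $u$, and each of these $u$ is a recession direction. Also, $N(H)$ meets $\Lambda$ for every face $H$ of index $0$. Indeed, for a maximal such face, $C/H$ is generated by fold vectors, and each of them lies in $N(H)$.

Let $X^j$ be the union of the sets $G\times N(G)$ with $\operatorname{ind}G=j$. Suppose that $(x,y),(x',y')\in X^j$ have the same image, and put $d=x'-x=y-y'$. Let $v,v'\in\Lambda$ be the vectors just found for the two faces. If $j=0$, then $\langle d,v\rangle\le0\le\langle d,v'\rangle$. If $j=1$, then $\langle y,v\rangle=0\ge\langle y',v\rangle$, and symmetrically for $v'$, so $\langle d,v\rangle\ge0\ge\langle d,v'\rangle$. In both cases $d$ is orthogonal to a vector of $\Lambda$, whose orthogonal complement is positive definite. By (7), $d=0$. Thus the proper map $\Phi$ has a continuous inverse from $Y^j=\Phi(X^j)$ to $X^j$.

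It remains to show that $Y^0=Y^1$. The function $\sum_G(-1)^{\operatorname{ind}G}\mathbf 1_{Y_G}$ is constant on generic points, because the jumps of the terms for $H$ and $G$ cancel across each facet $H+N(G)$. On generic points it equals $\mathbf 1_{Y^0}-\mathbf 1_{Y^1}$, and it vanishes on the covered side of a fold. Both $Y^0$ and $Y^1$ are closures of their interiors, so they are equal. ∎

We finally let $b$ vary too, as in [6].

**Theorem 2.9** (Perturbation of both vectors). *Let $\operatorname{rank}A=n$. The mapping $(c,b)\mapsto S(c,b)$ is l.s.c. on its domain if and only if $S(\cdot,b)$ is l.s.c. on its domain for every $b$. In that case, after a linear change of variables, $D$ is block diagonal, each block is nonsingular with at most one negative eigenvalue, and each constraint involves the variables of only one block.*

*Proof.* The "only if" part is clear. Assume that every $S(\cdot,b)$ is l.s.c. on its domain.

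Join two vectors by an edge if they are not orthogonal. We claim that *an admissible simplicial cone whose generators form a connected graph has index at most one*.

Let $K$ be a counterexample of least dimension, and let $k$ be its index. By Lemma 2.5(a), it has an extreme ray of index $0$ or a facet of index $k$. Polarity interchanges these cases and inverts the Gram matrix, which preserves connectedness. So we may assume that the facet omitting a generator $e$ has index $k$. By minimality, the connected components of its generators have index at most one. Hence two of them, $B_1$ and $B_2$, have index one.

In $K/R_+e$, only the products of two neighbors of $e$ change, and neighbors in different components become adjacent. So this cone has a connected graph, and its index is at most one. It follows that $e$ is negative. The connected set $B_i\cup\{e\}$ spans a space of index one, again by minimality.

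Choose a fold $(H_i,G_i)$ in the cone generated by $B_i$, with fold vector $u_i$. Then $\langle u_i,e\rangle\ne0$, since two negative vectors in a space of index one are not orthogonal. The admissible cone $(G_1+G_2+R_+e)/(H_1+H_2)$ is generated by negative vectors $u_1,e',u_2$, with $\langle u_1,u_2\rangle=0$ and $\langle u_i,e'\rangle\neq0$. By Lemma 2.5(a), the face generated by $u_i$ and $e'$ cannot have index two. So the rays of $u_1$ and $u_2$ lie in one sheet. But they lie in different sheets of the face that they generate, contrary to Lemma 2.5(b). The claim follows.

Given $n$ linearly independent rows $A_i$, put $b_i=0$ for these rows and $b_i=-1$ for the others. By Lemma 2.2, $D$ is nonsingular, and so is its restriction to the common kernel of any of these rows. By Lemma 2.3, the corresponding vectors $-a_i$, where $a_i=D^{-1}A_i^T$, generate an admissible cone.

The components of the graph on all nonzero $a_i$ span mutually orthogonal subspaces, whose sum is $R^n$ and is therefore direct. Each component contains a connected basis of its span: as long as a connected independent subset does not span, some vector of the component outside its span is adjacent to it. By the claim, each subspace has index at most one. Since $A_ix=\langle a_i,x\rangle$, this is the required splitting.

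It remains to prove joint lower semicontinuity for one block. Every KKT point has a multiplier supported on linearly independent rows. By the nonsingularity just noted, the point and this multiplier are given by one of finitely many linear functions of $(c,b)$. So $S$ is locally bounded and has a closed graph. If the block is positive definite, $S$ is single-valued on its domain, hence continuous.

Let the block have index one. By the proof of Theorem 2.8, every face of index one has a negative recession direction. All nonempty sets $\Delta(A,b)$ have the same recession cone, so they all have index one.

Let $(c^s,b^s)\to(c,b)$ in the domain. After passing to a subsequence, the points $x^s_\emptyset$ and $x^s_{\{1\}}$ converge to points of $S(c,b)$. We must show that the two limits exhaust $S(c,b)$. This set has at most two points, so we may assume that both limits equal $x$.

The smallest face containing $x^s_\emptyset$ has index $0$. Active constraints stay active in the limit, so the same is true of $x$. The gradient at $x^s_{\{1\}}$ annihilates a negative recession direction $v$ of a face. We may take $v$ independent of $s$ along a subsequence, because the recession cone has finitely many faces. Then $(Dx+c)^Tv=0$, so the face exposed by this gradient has index one. The corresponding point of $X$ has depth one, and Lemma 2.4(a) and Theorem 2.1(b) give $S(c,b)=\{x\}$. ∎

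Theorem 2.9 reduces the problem with parameter $(c,b)$ to Theorem 2.8. For fixed $b$ and $k\ge2$, we have no test on the faces as simple as that of Theorem 2.8.

## 3. Examples

**Example 3.1.** Let $D=\operatorname{diag}(1,-1)$. For the cone $x_1\ge2|x_2|$, it is shown in [6, Example 3.2] that $S$ is lower semicontinuous at $c=(-1,0)$, where there are three KKT points. By Theorem 2.1, $S$ cannot be l.s.c. on its whole domain. Accordingly, the fold vectors $(-1,2)$ and $(-1,-2)$ have product $5>0$. For the cone $x_2\ge2|x_1|$, the fold vectors $(1,2)$ and $(-1,2)$ have product $-5<0$, so $S$ is l.s.c. on its domain by Theorem 2.8.

The next example shows that the parallelotopes of Theorem 2.1 need not come from a splitting of the program.

**Example 3.2.** Let $D=\operatorname{diag}(1,-1,-1)$ and

$$C=\{x\in R^3: x_2\ge0,\ x_3\ge0,\ x_2\ge2x_1,\ x_3\ge-2x_1\}.$$

This cone has the four extreme rays $(0,1,0)$, $(1,2,0)$, $(0,0,1)$, $(-1,0,2)$, so it is not a direct product. The first three generate the product cone $C^+=\{0\le2x_1\le x_2\}\times R_+$.

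Let $p_1\ge0$. Every KKT point on $C$ or on $C^+$ has $x_1=\min\{p_1,x_2/2\}\ge0$, so $S_C(p)\subset S_{C^+}(p)$. Conversely, for $x\in S_{C^+}(p)$ the vector $y=p-x$ has $y_1\ge0$ and $y_3\ge0$. Then $\langle y,(-1,0,2)\rangle\le0$, and $x\in S_C(p)$.

For a parameter $(s,t)$ with $s\ge0$, the planar factor of $C^+$ has KKT points only if $s\le2t$. They are then $0$ and

$$g(s,t)=\begin{cases}(s,t)&\text{if }2s\le t,\\ \frac{2t-s}{3}\,(1,2)&\text{if }2s\ge t.\end{cases}$$

The case $p_1\le0$ is symmetric. With $p_1^\pm=\max\{\pm p_1,0\}$, we obtain $Y=\{p:2p_2\ge p_1^+,\ 2p_3\ge p_1^-\}$ and $S_C(p)=\{0,w_1,w_2,w_1+w_2\}$, where

$$w_1=\big(g_1(p_1^+,p_2),\,g_2(p_1^+,p_2),\,0\big),\qquad w_2=\big(-g_1(p_1^-,p_3),\,0,\,g_2(p_1^-,p_3)\big).$$

These maps are continuous, so $S(\cdot,0)$ is l.s.c. on its domain. By Theorem 2.9, the mapping $(c,b)\mapsto S(c,b)$ is not.

The last example shows that Theorem 2.1 does not extend to nonsymmetric affine variational inequalities.

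**Example 3.3.** Take $C=R^3_+$ and replace $D$, in the inequality defining $S$, by

$$\begin{bmatrix}-1&0&0\\0&-1&0\\-1&-1&1\end{bmatrix}.$$

Solutions exist exactly when $c_1,c_2\ge0$. They are given by $x_1\in\{0,c_1\}$, $x_2\in\{0,c_2\}$ and $x_3=\max\{x_1+x_2-c_3,0\}$, so the solution mapping is l.s.c. on its domain. For $c=(1,1,1)$ the solutions are $(0,0,0)$, $(1,0,0)$, $(0,1,0)$ and $(1,1,1)$, which are not coplanar.

## References

1. J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, 1990.
2. T. Banchoff, Critical points and curvature for embedded polyhedra, *J. Differential Geom.* **1** (1967) 245–256.
3. A. Barvinok, *A Course in Convexity*, American Mathematical Society, 2002.
4. A. L. Dontchev and R. T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, *SIAM J. Optim.* **6** (1996) 1087–1105.
5. M. S. Gowda, Applications of degree theory to linear complementarity problems, *Math. Oper. Res.* **18** (1993) 868–879.
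6. G. M. Lee, N. N. Tam, and N. D. Yen, Lower semicontinuity of the KKT point set in quadratic programs under linear perturbations, *Vietnam J. Math.* **34** (2006) 411–422.
7. P. McMullen, Non-linear angle-sum relations for polyhedral cones and polytopes, *Math. Proc. Cambridge Philos. Soc.* **78** (1975) 247–261.
8. G. S. R. Murthy, T. Parthasarathy, and M. Sabatini, Lipschitzian Q-matrices are P-matrices, *Math. Program.* **74** (1996) 55–58.
9. T. Parthasarathy, R. Sridhar, and B. Sriparna, On Lipschitzian $Q_0$ and INS matrices, *Linear Algebra Appl.* **263** (1997) 193–199.
10. S. M. Robinson, Normal maps induced by linear transformations, *Math. Oper. Res.* **17** (1992) 691–714.
11. R. E. Stone, Linear complementarity problems with an invariant number of solutions, *Math. Program.* **34** (1986) 265–291.
12. R. E. Stone, Lipschitzian matrices are nondegenerate INS-matrices, in *Complementarity and Variational Problems: State of the Art*, M. C. Ferris and J.-S. Pang (eds.), SIAM, 1997.
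13. W. Yao and X. Yang, Relative Lipschitz-like property of parametric systems via projectional coderivatives, arXiv:2210.11335.
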